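# Analytic, convex or superharmonic: a conditional complexity classification of single facility location problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider minimizing, over a given simplex in a fixed dimension $D$, a sum of $n$ nonnegatively weighted costs, each a function of the Euclidean distance to a demand point. The costs belong to a fixed finite family of continuous, piecewise analytic functions. We attach to the family an explicit integer $e$ between $1$ and $D$ and show that, for every $\delta>0$, accuracy $2^{-L}$ can be reached in time $n^{e+\delta}L^{O(1)}$. If $e\ge2$ and the first or second derivative of some cost has a jump, the exponent cannot be lowered unless the Strong Exponential Time Hypothesis fails. In the plane, $e=1$ when the costs are all analytic, all convex in the location, or all superharmonic, and $e=2$ otherwise. In higher dimensions every value from $1$ to $D$ occurs. Gradual covering and the acceleration–deceleration problem have $e=D$, while a capped inverse square nuisance has $e=\min\{D,3\}$. We also prove, unconditionally, that the planar acceleration–deceleration problem can have $\Omega(n^2)$ local minima.

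**Keywords** Continuous location · Global optimization · Superharmonic functions · Fine-grained complexity · Single facility

## 1 Introduction

Drezner (2007) gave one global optimization scheme for the planar location problems whose objective is a sum of functions of the distances to the demand points. The scheme descends from the square subdivision of Hansen et al. (1981) and the "Big Triangle Small Triangle" method of Drezner and Suzuki (2004). It requires only that each cost be a difference of convex functions of the distance. Blanquero and Carrizosa (2009) sharpened its bounds, and Schöbel and Scholz (2010) studied the rate at which such bounds converge. These works leave open how much time the problems themselves require, and which property of the costs decides it.

Answers are known for particular costs. The Weber problem is solvable to high accuracy in nearly linear time (Cohen et al. 2016). Truncated costs are treated by enumerating the cells of an arrangement (Drezner et al. 1991), which takes $O(n^2\log n)$ time for truncated quadratics in the plane (Liu and Jiang 2016). He et al. (2026) classified distance-decay models by whether they are convex programs, without lower bounds for the remaining single facility models. Quadratic lower bounds for covering problems were traditionally based on the 3SUM hypothesis (Gajentaan and Overmars 1995). That hypothesis was refuted by Alman and Vassilevska Williams (2026), and Fischer (2026) restored several of the bounds under a hypothesis on arithmetic progressions.

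In this paper the exponent of the running time is determined from the costs. The dimension $D$ and a finite family of continuous, piecewise analytic costs are fixed. The demand points, the nonnegative weights and a feasible simplex are the input, and the time must be polynomial in the number of bits of accuracy. In the plane, nearly linear time suffices in three cases:

1. All the costs are analytic at positive distances.
2. All the costs are convex functions of the location.
3. All the costs are superharmonic functions of the location.

Every other family in which some first or second derivative jumps requires essentially quadratic time, assuming the Strong Exponential Time Hypothesis (SETH). In dimension $D$ the third case becomes a scale. Outside the first two cases, and under the same assumptions, the exponent is the largest $k\le D$ such that some cost is not superharmonic on $\mathbb R^k$, or $1$ if there is no such $k$. The lower bound does not cover families whose members are all twice continuously differentiable.

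The algorithms are assembled from standard tools. The main work is the matching lower bound. With nonnegative weights, one demand point cannot cancel the curvature contributed by another, so the objective may be forced to stay close to convex. For example, a planar acceleration–deceleration objective is strongly convex in some direction near every point other than a demand point. We show that an arbitrarily small amount of nonconvexity suffices. It lets $O(n)$ demand points create a flat valley through $n^k$ lattice points, on which a satisfiability problem can be written.

Section 2 defines the problem and its exponent. Section 3 gives the algorithms and Sect. 4 the lower bounds. Location models are classified in Sect. 5. Section 6 treats costs with unboundedly many pieces, and Sect. 7 concludes.

## 2 The problem and its exponent

### 2.1 Notation and assumptions

| | |
|---|---|
| $D$ | The dimension, which is fixed |
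| $\Phi$ | A fixed finite family of costs |
| $a_i,\ w_i,\ \phi_i$ | The position, weight and cost of demand point $i=1,\dots,n$ |
| $d_i(X)$ | The Euclidean distance from $a_i$ to $X$ |
| $F(X)$ | The objective $\sum_i w_i\phi_i(d_i(X))$ |
| $T$ | The feasible simplex, of dimension at most $D$ |
| $e_j$ | The $j$th unit vector |
| $t_+$ | $\max\{t,0\}$ |

A *cost* is a continuous function $\phi:[0,\infty)\to\mathbb R$ with three properties.

- **(C1)** It is analytic on $(0,\infty)$ except at finitely many rational *breakpoints*, and each piece extends analytically across the breakpoints that bound it.
- **(C2)** Near $0$ it has the form $\psi(d^\alpha)$, with $\alpha>0$ and $\psi$ analytic at $0$.
- **(C3)** On every bounded interval it can be evaluated to $b$ bits in time polynomial in $b$.

A cost is Hölder continuous on bounded intervals. A breakpoint is a *convex kink* if $\phi'$ jumps upward there, and a *concave kink* if $\phi'$ jumps downward.

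An instance of $\mathrm{LOC}(\Phi,D)$ consists of the demand points, costs $\phi_i\in\Phi$, weights $w_i\ge0$ with $\sum w_i\le1$, the vertices of $T$, and an integer $L\ge\log_2 n$. The data are binary fractions of at most $L$ bits. All points lie in $[-B,B]^D$, where $B$ is a constant. The task is to find a rational $X\in T$ with

$$F(X)\le\min_TF+\epsilon,\qquad \epsilon=2^{-L}.$$

Maximization and negative weights are modeled by putting $-\phi$ in $\Phi$. Time is measured on a random access machine and includes the cost of arithmetic on long numbers. Implied constants may depend on $\Phi$, $D$, $B$ and $\delta$.

SETH (Impagliazzo and Paturi 2001) states that for every $\delta>0$ there is a $K$ such that satisfiability with $N$ variables and at most $K$ literals per clause cannot be decided in time $O(2^{(1-\delta)N})$.

### 2.2 The exponent

A continuous function is *superharmonic* if its Laplacian is nonpositive in the sense of distributions. Its minimum over a simplex is then attained on the boundary. We call $\phi$ *$k$-superharmonic* if $\phi(|x|)$ is superharmonic on $\mathbb R^k$. The following lemma is standard potential theory; see Harvey and Lawson (2013) for the general theory of functions that are subharmonic on all $k$-planes.

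**Lemma 1** *Let $\phi$ be a cost.*

*(i) If $\phi$ is $k$-superharmonic, then $\phi(|x-a|)$ is superharmonic on every affine subspace of dimension $j\ge k$ of a Euclidean space, for every point $a$ of that space.*

*(ii) If $k\ge2$, $\phi$ has no convex kink, and $\phi''(d)+(k-1)\phi'(d)/d\le0$ off the breakpoints, then $\phi$ is $k$-superharmonic.*

*Proof* (i) Superharmonicity is preserved by convolution with a radial mollifier and by locally uniform limits. We may thus assume that $\phi$ is smooth and even. Then $d^{k-1}\phi'(d)$ is nonincreasing and vanishes at $0$, so $\phi'\le0$. Let $\theta\in[0,1]$ be the squared length of the projection of the radial unit vector on the subspace. The Laplacian along the subspace is

$$\theta\phi''+(j-\theta)\frac{\phi'}d=\theta\Big(\phi''+(k-1)\frac{\phi'}d\Big)+(j-\theta k)\frac{\phi'}d\le0 .$$

(ii) Away from the origin, the Laplacian consists of the stated density and of surface measures multiplied by the jumps of $\phi'$. It is therefore nonpositive. For $k\ge2$ a single point is removable for continuous superharmonic functions. □

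Let $h(\Phi)\in\{0,1,\dots,\infty\}$ be the supremum of the integers $k\ge1$ for which some member of $\Phi$ is not $k$-superharmonic, with $h(\Phi)=0$ if there is none. By Lemma 1(i), such a member exists for every $1\le k\le h(\Phi)$. Note that $\phi(|x|)$ is convex in $x$ exactly when $\phi$ is convex and nondecreasing. Define

$$e(\Phi,D)=\begin{cases}1&\text{if no member of $\Phi$ has a breakpoint,}\\ 1&\text{if all members are convex and nondecreasing,}\\ \max\{1,\min\{D,h(\Phi)\}\}&\text{otherwise.}\end{cases}\tag{1}$$

## 3 Upper bounds on the running time

### 3.1 Polynomial covers

**Lemma 2** *Let $\phi\in\Phi$. Suppose that $[u,u']\subset(0,4DB^2]$ has rational endpoints with $u'\le4u$, and has no squared breakpoint in its interior. Then $\phi(\sqrt t)$ is within $\epsilon/8$ of a polynomial of degree $O(L)$ on $[u,u']$. The polynomial can be computed in time polynomial in $L$ and the lengths of $u,u'$.*

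*Proof* There is a constant $\theta>0$ such that each piece of $\phi(\sqrt t)$ extends to a bounded holomorphic function on the union of the discs $|z-t|<\theta t$, with $t\le 4DB^2$ in that piece. Near $0$ the extension is $\psi(z^{\alpha/2})$, and elsewhere this follows from (C1) and compactness. The union contains a Bernstein ellipse of $[u,u']$ with a fixed parameter greater than $1$. Hence the Chebyshev interpolants converge at a fixed geometric rate (Trefethen 2013, Theorem 8.2). They are computable by (C3). □

A *polynomial cover* of $T$ is a family of closed *cells* whose union is $T$. Each cell is defined by $L^{O(1)}$ linear or quadratic inequalities and carries a polynomial of degree $O(L)$ that is within $\epsilon/4$ of $F$ on the cell. All coefficients have $L^{O(1)}$ bits. We round the polynomials to a common number of binary places, so their sums stay short.

In a fixed number of variables, one can test a compact set defined by polynomial inequalities for emptiness, and find a minimizer of a polynomial on it to $b$ bits. The time is polynomial in $b$, the number of inequalities, the degrees and the coefficient lengths (Basu et al. 2006, Chap. 14). The best of the minimizers over all cells is $\epsilon/2$-optimal for $F$. By Hölder continuity it can be replaced by a nearby rational point of $T$. A polynomial cover therefore solves the problem in time $L^{O(1)}$ per cell. Lee et al. (2019) used polynomial systems in a similar way to find modes of Gaussian kernel density estimates.

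### 3.2 Costs without breakpoints

The next construction is the hierarchy of the fast multipole method (Greengard and Rokhlin 1987).

**Lemma 3** *If no member of $\Phi$ has a breakpoint, a polynomial cover can be built in time $nL^{O(1)}$.*

*Proof* Call a demand point *near* a cube if its distance from the cube is less than the diameter of the cube. Starting from $[-B,B]^D$, split every cube that has a near point into $2^D$ equal cubes, down to depth $CL$ for a large constant $C$. Each cube stores its near points and one polynomial for the total cost of the other points.

A child inherits the polynomial of its parent. If $a_i$ is near the parent but not near the child, then $d_i(X)^2$ varies on the child by a factor of at most $4$. Lemma 2 gives a polynomial in $d_i(X)^2$, hence in $X$, which we add with weight $w_i$. At depth $CL$ we replace the cost of each remaining near point by $\phi_i(0)$.

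Each point is near $O(1)$ cubes of each depth, so there are $O(nL)$ cubes and additions. The error is at most $\epsilon/4$ because $\sum w_i\le1$. The cells are the intersections of the leaves with $T$. □

### 3.3 Arbitrary costs

We use the following cutting theorem (Agarwal and Matoušek 1994, with the zone bound of Aronov et al. 1993). Fix $k$ and $\delta>0$, and let $\Gamma\subset\mathbb R^{k+1}$ be the graph of a convex quadratic function over a $k$-simplex. For a sufficiently large constant $r$ and any $N$ hyperplanes, one can cover $\Gamma$ by at most $r^{k+\delta}$ closed simplices, the interior of each meeting at most $N/r$ of the hyperplanes. This takes $O(N)$ arithmetic operations. The vertices of the simplices are vertices of the arrangement formed by the hyperplanes and a bounding box.

**Lemma 4** *If $T$ has dimension $k\ge1$, a polynomial cover can be built in time $n^{k+\delta}L^{O(1)}$ for every $\delta>0$. For $k=1$ it can be built in time $nL^{O(1)}$.*

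*Proof* Divide the range of $d_i^2$ at the squared breakpoints and at the powers of $4$ that are at least $4^{-CL}$. On the first interval the cost is approximated by $\phi_i(0)$, and on each of the other closed intervals by Lemma 2. There are $N=O(nL)$ division points in all. If $k=1$, each gives at most two points of $T$. We sort these points and sweep along $T$, updating the sum of the polynomials.

For general $k$, use affine coordinates $z$ on $T$. Then $d_i^2=Q(z)+\ell_i(z)$, where $\ell_i$ is affine and the convex quadratic form $Q$ does not depend on $i$. Lift $z$ to $(z,Q(z))$. Each division point becomes a hyperplane.

We build a tree at whose root all $N$ hyperplanes are *alive*. A node with live hyperplanes applies the cutting theorem to them and receives one child per simplex. A hyperplane stays alive in the child if it meets the interior of that simplex. The cell of a node consists of the points whose lifts lie in all the simplices on the path from the root.

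When a hyperplane dies, the cell lies on a known closed side of it. When the last hyperplane of point $i$ dies, $d_i^2$ is thus confined on the cell to one closed interval. We then add the corresponding polynomial, with weight $w_i$, to the polynomial inherited from the parent. The leaves form a polynomial cover.

At depth $j$ there are at most $r^{j(k+\delta)}$ nodes, each with at most $N/r^j$ live hyperplanes. The depth is at most $1+\log_rN$. The total time is $N^{k+\delta}L^{O(1)}$. □

### 3.4 The upper bound

**Theorem 1** *Let $\Phi$ be a finite family of costs and $e=e(\Phi,D)$. For every $\delta>0$, $\mathrm{LOC}(\Phi,D)$ can be solved deterministically in time $n^{e+\delta}L^{O(1)}$. If $e=1$, it can be solved in time $nL^{O(1)}$.*

*Proof* The first case of (1) is Lemma 3. In the second case $F$ is convex and Lipschitz on $T$. The ellipsoid method then needs $L^{O(1)}$ evaluations of $F$ to $L^{O(1)}$ bits (Grötschel et al. 1988, Sect. 4.3).

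In the third case, either $e=D$ or all the costs are $(e+1)$-superharmonic. By Lemma 1(i), $F$ is superharmonic on every face of $T$ of dimension greater than $e$. Its minimum is therefore attained on a face of dimension at most $e$. We apply Lemma 4 to each of these $O(1)$ faces. □

## 4 Lower bounds on the running time

Throughout this section $k\ge2$ is fixed. We pass from satisfiability to a problem on lattice points, from there to three model functions, and finally to demand points.

### 4.1 Lattice systems

Let $P$ be a positive integer and $S=\{x\in\mathbb R^k: x\ge0,\ \sum x_j\le P\}$. A *lattice system* consists of nonzero vectors $c_1,\dots,c_s$ with nonnegative integer entries, and finite sets $A_1,\dots,A_s\subset\mathbb Z$. We require $c_j=e_j$ for $j\le k$, and $c_j\cdot x\in[\min A_j,\max A_j]$ for all $x\in S$ and all $j$.

A *solution* is a point $x\in S$ with $c_j\cdot x\in A_j$ for all $j$. The *size* $m$ is the maximum of $P$, of $\sum|A_j|$, and of the absolute values of all the integers in the system. Put

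$$\gamma(x)=\min\Big\{\tfrac14,\ \max_j\operatorname{dist}(c_j\cdot x,A_j)\Big\}.$$

Suppose that $x\in S$ satisfies

$$\gamma(x)<\frac1{4km}.\tag{2}$$

Then the nearest lattice point $\bar x$ is a solution. Indeed, $\bar x\in S$, and the integer $c_j\cdot\bar x$ is within $(km+1)\gamma(x)<1$ of $A_j$.

The next lemma adapts the encoding of truth assignments by residues due to Stockmeyer and Meyer (1973).

**Lemma 5** *Assume SETH and let $0<\delta<1$. No algorithm decides in time $O(m^{k-\delta})$ whether a lattice system has a solution.*

*Proof* Take a formula with $N$ variables and distinct nonempty clauses of at most $K$ literals. Fix an integer $g\ge2kK/\delta$. Divide the variables into $kg$ blocks of size at most $b=\lceil N/(kg)\rceil$. Assign $g$ blocks to each coordinate, and let $j(i)$ be the coordinate of block $i$. By Bertrand's postulate there are distinct primes $\pi_i\in[2^b,2^{b+kg}]$, one for each block.

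A point $x\in\mathbb Z^k$ encodes the assignment in which block $i$ is read from the last binary digits of $x_{j(i)}\bmod\pi_i$. Let

$$P=k\max_j\prod_{i:\,j(i)=j}\pi_i=O(2^{N/k}).$$

By the Chinese remainder theorem, every assignment is encoded by a lattice point of $S$. Put $A_j=\{0,\dots,P\}$ for $j\le k$.

For a clause, let $\Pi=O(2^{KN/(kg)})$ be the product of the primes of the blocks it involves. Choose $c\in\{0,\dots,\Pi-1\}^k$ with $c\equiv e_{j(i)}\pmod{\pi_i}$ for each of these blocks. Then $c\cdot x\equiv x_{j(i)}\pmod{\pi_i}$, so the residue of $c\cdot x$ modulo $\Pi$ determines whether the clause holds. Add to the system the vector $c$ and the set of integers in $[-\Pi,\Pi P+\Pi]$ that have a satisfying residue. This set has elements on both sides of the range of $c\cdot x$ on $S$.

The system has a solution exactly when the formula is satisfiable. Its size and its construction time are at most $N^{O(1)}2^{(1+K/g)N/k}$. The assumed algorithm would decide the formula in time $N^{O(1)}2^{(1-\delta/(2k))N}$. The saving in the exponent does not depend on $K$, which contradicts SETH. □

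### 4.2 Three model functions

A function $G$ *models* a lattice system with constant $\kappa>0$ if

$$G\ge\kappa\gamma^2\ \text{ on }S,\qquad G=0\ \text{ at every solution.}\tag{3}$$

In Lemmas 6–8 the $\ell_i$ are affine functions with gradients of length $1$, and each sum has $O(m)$ terms. All coefficients, the entries of $M$ and $M^{-1}$, and $1/\kappa$ are bounded by $m^{O(1)}$. These bounds can be read from the constructions.

Recall that a convex piecewise linear function of one variable is an affine function plus a nonnegative combination of terms $|t-t_i|$, one for each corner. For a finite set $A$, write

$$f_A(t)=\max_{a\in A}(2at-a^2)=t^2-\operatorname{dist}(t,A)^2 .$$

**Lemma 6** *Every lattice system is modeled by a function $|Mx|^2-\sum\mu_i|\ell_i(x)|+(\text{affine})$, with $\mu_i\ge0$ and $M$ invertible.*

*Proof* Let $Q(x)=\sum_j(c_j\cdot x)^2$. The function

$$\sum_j\operatorname{dist}(c_j\cdot x,A_j)^2=Q(x)-\sum_jf_{A_j}(c_j\cdot x)$$

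satisfies (3) with $\kappa=1$. Since $Q(x)\ge|x|^2$, the Cholesky factor $M$ of $Q$ has the required bounds. □

The second model is convex except for one square. Such problems are NP-hard when the dimension varies (Pardalos and Vavasis 1991), and the geometric sequence of coefficients below is in the spirit of Matsui (1996). A geometric counterpart is the existence of zonotopes with large planar sections (Rörig et al. 2009).

**Lemma 7** *Every lattice system is modeled by a function $\sum\mu_i|\ell_i(x)|-(\xi\cdot x)^2+(\text{affine})$, with $\mu_i\ge0$ and $\xi_1\ge1$.*

*Proof* Let $R=8m^2$ and $\xi_j=R^{k+1-j}$. The matrix of the form $Q$ in Lemma 6 has entries $0\le Q_{ij}\le m^3$. Grouping the monomials by their smaller index gives

$$(\xi\cdot x)^2-Q(x)=\sum_{j=1}^k\beta_jx_ju_j,\tag{4}$$

where

$$\beta_j=\xi_j^2-Q_{jj}\ge\frac{\xi_j^2}2,\qquad u_j=x_j+\frac2{\beta_j}\sum_{i>j}(\xi_i\xi_j-Q_{ij})x_i .$$

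On $S$ we have $|u_j-x_j|\le4P/R\le1/2$.

Let $I_A$ be the piecewise linear interpolant of $t^2$ at the points of $A$. It is convex. Between consecutive points $a<a'$ of $A$,

$$I_A(t)-t^2=(t-a)(a'-t)\ge\operatorname{dist}(t,A)^2.\tag{5}$$

Let $Z=\{0,\dots,P\}$. For $t\in[0,P]$ and all real $u$,

$$I_Z(t)+f_Z(u)-2tu\ge0.\tag{6}$$

For $t\in Z$ this follows from the definition of $f_Z$, and between integers the left side is linear in $t$. Equality holds if $t\in Z$ and $|u-t|\le1/2$. Define

$$G=\sum_{j=1}^s\big[I_{A_j}(c_j\cdot x)-(c_j\cdot x)^2\big]+\frac12\sum_{j=1}^k\beta_j\big[I_Z(x_j)+f_Z(u_j)-2x_ju_j\big].$$

By (5) and (6), $G$ satisfies (3) with $\kappa=1$. By (4), its quadratic terms add up to $-(\xi\cdot x)^2$. The other terms are convex piecewise linear functions of linear forms. □

The third model is continuously differentiable. Its second derivatives are arbitrarily close to those of the convex form

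$$E(y)=y_2^2+\dots+y_k^2 .$$

**Lemma 8** *Fix $\theta>0$. Every lattice system is modeled by a function that, in suitable coordinates $y=Mx$, has the form*

$$E(y)+\sum\mu_i\,(\ell_i(y)_+)^2+\text{const},\qquad\sum|\mu_i|\le\theta.$$

*The gradients of the $\ell_i$ are measured in the coordinates $y$.*

*Proof* Let $\omega$ be the even function of period $1$ that equals $t^2$ on $[0,\frac14]$ and $\frac18-(t-\frac12)^2$ on $[\frac14,\frac12]$. It is continuously differentiable and $(\omega')^2\le4\omega$, so $\sqrt\omega$ is $1$-Lipschitz. For $0<\sigma\le1$, put

$$W(v,t)=t^2+\frac{\omega(v)}\sigma-\frac{\omega(v+\sigma t)}{\sigma(1+\sigma)}.$$

By the Cauchy–Schwarz inequality,

$$\omega(v+\sigma t)\le\big(\sqrt{\omega(v)}+\sigma|t|\big)^2\le(1+\sigma)\big(\omega(v)+\sigma t^2\big).$$

Hence $W\ge0$. If $v-t\in\mathbb Z$ and $|t|\le\frac18$, then $\omega(v)=t^2$ and $\omega(v+\sigma t)=(1+\sigma)^2t^2$, so $W(v,t)=0$.

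Let $R=8m$. Define $v_k=x_k$ and $v_j=x_j+v_{j+1}/R$ for $j<k$. On $S$ we have $0\le v_j\le m$. Therefore $W(v_j,v_{j+1}/R)$ vanishes at every lattice point of $S$.

For a set $A\subset\mathbb Z$, let

$$\omega_A(t)=\omega\big(\min\{\operatorname{dist}(t,A),\tfrac12\}\big).$$

This function is continuously differentiable and piecewise quadratic, with $O(|A|)$ pieces. It vanishes on $A$ and is at least $\min\{\operatorname{dist}(t,A),\frac14\}^2$. With $\lambda_j=(\sigma/R)^{j-1}$, the function

$$G=\sum_{j=1}^{k-1}\sigma^2\lambda_j^2\,W(v_j,v_{j+1}/R)+\kappa\sum_{j=1}^s\omega_{A_j}(c_j\cdot x)\tag{7}$$

therefore satisfies (3) for every $\kappa>0$.

Take the coordinates $y_j=\lambda_jv_j$. The $j$th term of the first sum in (7) becomes

$$y_{j+1}^2+\sigma\lambda_j^2\,\omega\Big(\frac{y_j}{\lambda_j}\Big)-\frac{\sigma\lambda_j^2}{1+\sigma}\,\omega\Big(\frac{y_j+y_{j+1}}{\lambda_j}\Big).$$

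On $S$ both arguments of $\omega$ lie in $[0,m+1]$. On that interval $\omega$ is a combination of $O(m)$ functions $((t-t_i)_+)^2$ with coefficients of absolute value at most $2$. The factors $\lambda_j^2$ cancel when the gradients are normalized. Thus the first sum is $E(y)$ plus terms whose coefficients have total absolute value $O(m\sigma)$.

Choose $\sigma$ of order $\theta/m$ so that this total is at most $\theta/2$. The corresponding total for the second sum is at most $\kappa m^{O(1)}$. Choose $\kappa=m^{-O(1)}$ so that it too is at most $\theta/2$. □

### 4.3 Placing the demand points

From here on we assume:

**(H)** Some member of $\Phi$ is not twice continuously differentiable on $(0,\infty)$, some member is not both convex and nondecreasing, and some member is not $k$-superharmonic.

A *regular pair* is a pair $(p,q)=(\phi''(d),\phi'(d)/d)$, where $\phi\in\Phi$ and $d>0$ is rational and not a breakpoint of $\phi$. Together with a unit vector $\nu$, it defines the quadratic form

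$$H_\nu(y)=q|y|^2+(p-q)(\nu\cdot y)^2.\tag{8}$$

Call the pair *positive* if $p+(k-1)q>0$, and *negative* if $\min\{p,q\}<0$. A pair may be both. By (H), $\Phi$ has a concave kink or a negative pair. By (H) and Lemma 1(ii), it has a convex kink or a positive pair. Consequently, one of three cases occurs.

- **Case I.** There are a concave kink and a positive pair.
- **Case II.** There are a convex kink and a negative pair.
- **Case III.** There is no kink. There are a positive pair, a negative pair, and a breakpoint at which a second derivative jumps.

Indeed, concave kinks alone give Case I, convex kinks alone give Case II, and no kinks give Case III. If both kinds of kink occur, take any regular pair with $q\ne0$. It is positive or negative, which gives Case I or II.

**Lemma 9** *In Case III, every quadratic form sufficiently close to $E$ is a combination of $O(1)$ forms (8) with bounded nonnegative coefficients.*

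*Proof* Call such combinations *available*. Summing (8) over $\nu=e_1,\dots,e_k$ for a positive pair shows that $|y|^2$ is available.

Near the breakpoint there is a regular pair with $p\ne q$, because $\phi''$ jumps and $\phi'/d$ does not. Let $U$ be a form whose matrix entries are at most $t$ in absolute value. The form $\operatorname{sgn}(p-q)\,U+kt|y|^2$ is diagonally dominant. It is therefore a nonnegative combination of the squares $y_i^2$ and $(y_i\pm y_j)^2$. Replacing each $(\nu\cdot y)^2$ by $H_\nu/|p-q|$ shows that

$$U+\beta|y|^2\ \text{ is available for some }\beta=O(t).\tag{9}$$

Now take a negative pair. If $p=q$, then $-|y|^2$ is available, and (9) finishes the proof. Otherwise we use

$$H_{e_1}=(q-p)E+p|y|^2\quad\text{if }p<q,\qquad\sum_{j=2}^kH_{e_j}=(p-q)E+(k-1)q|y|^2\quad\text{if }q<p.$$

In both cases $E-\zeta|y|^2$ is available for a constant $\zeta>0$. For small $t$ we have $\beta\le\zeta$, and

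$$E+U=(E-\zeta|y|^2)+(\zeta-\beta)|y|^2+(U+\beta|y|^2)$$

is available. □

**Lemma 10** *Assume (H), and let $B$ be sufficiently large in terms of $\Phi$. Given a lattice system of size $m$, put $\eta=(10km)^{-2}$. In time $m(\log m)^{O(1)}$ one can compute $O(m)$ demand points in $[-B,B]^k$, with costs in $\Phi$ and nonnegative weights of sum at most $1$, together with an invertible matrix $M'$ and a number $\Lambda\ge m^{-O(1)}$. All numbers have $O(\log m)$ bits, and for some constant $F_0$,*

$$F(M'x)\ge F_0+\Lambda(\gamma(x)^2-\eta)\quad\text{for }x\in S,\tag{10}$$

$$F(M'x)\le F_0+\Lambda\eta\quad\text{for every solution }x.\tag{11}$$

*Proof* Let $Y=m^{O(1)}$, and let $\rho>0$ be smaller than a sufficiently large negative power of $m$. We say that a set of demand points, depending on $\rho$ and of total weight at most $m^{O(1)}$, *realizes* a function $g$ if

$$\rho^{-2}F(\rho y)=\text{const}+g(y)+O(\rho\,m^{O(1)})\qquad\text{for }|y|\le Y.$$

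Realized functions may be added, and multiplied by nonnegative factors of size at most $m^{O(1)}$.

Let $\ell(y)=\nu\cdot y+b$, with $|\nu|=1$ and $|b|\le m^{O(1)}$. For a fixed distance $d$, define the point $a(d,\ell)=-(d+\rho b)\nu$. Then

$$|\rho y-a(d,\ell)|=d+\rho\ell(y)+\frac{\rho^2}{2d}\big(|y|^2-(\nu\cdot y)^2\big)+O(\rho^3m^{O(1)}).\tag{12}$$

Substituting (12) in the Taylor expansions of the costs gives four building blocks.

*(a) Linear functions.* If $d$ is not a breakpoint and $\phi'(d)\ne0$, a point at $-d\nu$ of weight $\rho$ realizes $\phi'(d)\,\nu\cdot y$. Taking $\nu=\pm e_j$, we realize any linear function with polynomially bounded coefficients.

*(b) Quadratic forms.* For a regular pair, the two points $\pm d\nu$, each of weight $1$, realize $H_\nu$.

*(c) Absolute values.* Let $r$ be a kink with jump $J=\phi'(r+)-\phi'(r-)$. Then

$$\phi(r+t)+\phi(r-t)=2\phi(r)+J|t|+O(t^2).$$

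Hence the points $a(r,\ell)$ and $a(r,-\ell)$, each of weight $\rho$, realize $J|\ell|$.

*(d) Truncated squares.* Suppose that $\phi'$ is continuous at $r$ and $\phi''$ has a jump $J\ne0$ there. Then

$$\phi(r+t)=\phi(r)+\phi'(r)t+\tfrac12\phi''(r-)t^2+\tfrac12J(t_+)^2+O(|t|^3).$$

Give weight $1$ to $a(r,\ell)$ and to $a(r,\tilde\ell)$, where $\tilde\ell=-\nu\cdot y-Y$. The sum $\ell+\tilde\ell$ is constant, and $\tilde\ell_+=0$ for $|y|\le Y$. After removing a linear function by (a), we realize $\frac12J(\ell_+)^2$ plus a quadratic form with bounded coefficients. Replacing $\ell$ by $-\ell$ reverses the sign of the truncated square, because $((-\ell)_+)^2=\ell^2-(\ell_+)^2$. So, for $\mu$ of either sign, $O(1)$ points realize $\mu(\ell_+)^2$ plus a quadratic form with coefficients $O(|\mu|)$.

We now assemble a model $G$ in coordinates $y=Mx$. The number $Y$ is chosen to bound $|Mx|$ on $S$.

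In Case I take $G$ and $M$ from Lemma 6. The positive pair realizes $|y|^2$. The concave kink realizes the terms $-\mu_i|\ell_i|$, and (a) realizes the affine part.

In Case II take $G$ from Lemma 7. The negative pair, with $\nu=e_1$ if $p<0$ and $\nu=e_2$ otherwise, realizes after scaling a diagonal form $H$ whose first coefficient is $-1$. Put

$$Mx=(\xi\cdot x,\ \tau x_2,\dots,\tau x_k).$$

Then $H(Mx)=-(\xi\cdot x)^2+O(\tau^2m^2)$ on $S$. Choose $\tau=m^{-O(1)}$ so that this error is at most $\kappa\eta/3$. The other terms of $G$ are realized by (c) and (a).

In Case III take $G$ and $M$ from Lemma 8. Block (d) realizes $G-E+U$ on $MS$, where $U$ is a quadratic form with coefficients $O(\theta)$. For a small constant $\theta$, Lemma 9 and (b) realize $E-U$. The sum is $G$.

Each case uses $O(m)$ points. Choose $\rho=m^{-O(1)}$ last, so that the realization error is at most $\kappa\eta/3$. Divide the weights by an upper bound $V=m^{O(1)}$ on their sum. Put $M'=\rho M$ and $\Lambda=\kappa\rho^2/V$, taking $\kappa$, $\rho$ and $V$ to be powers of $2$. By (3), inequalities (10) and (11) hold with $2\eta/3$ in place of $\eta$.

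All the distances involved lie in a fixed compact subset of $(0,\infty)$, where the costs are Lipschitz. Rounding the points and $M'$, and rounding the weights down, to sufficiently many $O(\log m)$ bits therefore changes $F(M'x)$ by at most $\Lambda\eta/3$ and keeps $M'$ invertible. The finitely many derivatives that we need are obtained to this precision from one-sided difference quotients and (C3). The rest of the construction takes $O(m\log m)$ comparisons, arithmetic operations and square roots at that precision. □

### 4.4 The lower bound

**Theorem 2** *Let $\Phi$ be a finite family of costs with $e=e(\Phi,D)\ge2$, and suppose that the first or second derivative of some member has a jump. Assume SETH, and let $B$ be sufficiently large in terms of $\Phi$. Then for no $\delta>0$ can $\mathrm{LOC}(\Phi,D)$ be solved in time $n^{e-\delta}L^{O(1)}$. This holds even for instances with $L=O(\log n)$.*

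*Proof* We may assume $\delta<1$. Put $k=e$. By (1) and Lemma 1(i), assumption (H) holds. Given a lattice system, apply Lemma 10 and embed $\mathbb R^k$ in $\mathbb R^D$. Add points of weight zero so that $n\ge m$. Take $T=M'S$ and $L=O(\log m)$ with $2^{-L}\le\Lambda\eta$.

Let $M'x$ be the point returned by the assumed algorithm. If the system has a solution, then (10) and (11) give $\gamma(x)^2\le3\eta$, so (2) holds. Thus the system has a solution exactly when the lattice point nearest to $x$ is one. This decides the system in time $m^{k-\delta}(\log m)^{O(1)}$, contrary to Lemma 5. □

The construction also has an unconditional consequence.

**Theorem 3** *Let $\Phi$ and $e$ be as in Theorem 2, without assuming SETH. There are instances with $n$ demand points in $\mathbb R^e$ that have $\Omega(n^e)$ disjoint parallelepipeds, in each of which $F$ is smaller at the center than anywhere on the boundary. In particular, $F$ has $\Omega(n^e)$ separate local minima in $\mathbb R^e$.*

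*Proof* Apply Lemma 10 with $k=e$ to the system with $s=k$ and $A_j=\{0,\dots,P\}$. Then $n=O(P)$. There are $\Omega(P^k)$ lattice points $z$ for which the box $z+[-\frac14,\frac14]^k$ lies in $S$. Each such $z$ is a solution, and $\gamma=\frac14$ on the boundary of its box. Since $2\eta<\frac1{16}$, the claim follows from (10) and (11). □

## 5 Examples

All parameters below are fixed rationals. Theorem 2 applies to every example with exponent at least $2$, so these exponents are optimal under SETH. A cost that increases somewhere, or has a convex kink, is not $k$-superharmonic for any $k$.

### 5.1 Analytic models

The Weber problem with attraction and repulsion has $\Phi=\{d,-d\}$. The regularized obnoxious cost is $1/(d^2+c)$ with $c>0$. The unserviced demand costs are $-\exp(-d)$ and $-1/(1+d)$. The Huff costs are $-1/(1+cd^\lambda)$, here with finitely many positive parameter values. None has a breakpoint, so these models and their mixtures have exponent $1$ in every dimension.

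### 5.2 Gradual covering and limited distances

The gradual covering cost is $\min\{(d-l)_+,u-l\}$ with $0\le l<u$ (Drezner et al. 2004). The case $l=0$ is the Weber problem with limited distances. The cost increases somewhere and has a concave kink. Its exponent is $D$.

### 5.3 The acceleration–deceleration distance

The cost is $2\sqrt{dd_0}$ for $d\le d_0$ and $d+d_0$ for $d\ge d_0$ (Drezner et al. 2009). It is increasing, continuously differentiable and not convex, and its second derivative jumps at $d_0$. This is Case III, and the exponent is $D$.

Drezner (2007) noted that this problem has a local minimum at each of the $n$ demand points. By Theorem 3 it can have $\Omega(n^2)$ local minima in the plane. It was nevertheless among the fastest problems in his experiments on random data, so typical and worst case behavior differ considerably.

### 5.4 Capped nuisance

Let $\phi(d)=\min\{1,d^{-s}\}$ with $s>0$. Its kink is concave, and for $d>1$,

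$$\phi''+(k-1)\frac{\phi'}d=s(s+2-k)\,d^{-s-2}.$$

Thus $\phi$ is $k$-superharmonic exactly when $k\ge s+2$. The exponent is $\min\{D,\lceil s\rceil+1\}$, and every value from $2$ to $D$ occurs. In three dimensions the capped $1/d$ law has exponent $2$, and the capped $1/d^2$ law has exponent $3$.

The capped logarithmic nuisance $-\log\max\{1,d\}$ is $2$-superharmonic. It has exponent $1$ in every dimension, although it is not smooth, convex or concave.

### 5.5 Mixtures

The convex cost $(d-1)_+$ and the repulsion $-d$ each have exponent $1$. The family consisting of both has exponent $D$.

## 6 Costs with many pieces

The class of Drezner (2007) places no bound on the number of pieces. For that class, under SETH, the time cannot be polynomial in $\log(1/\epsilon)$.

Let $T$ be the triangle with vertices $(-2,1)$, $(2,1)$ and $(0,3)$. Consider $F=\sum\phi_i(d_i)$ with demand points on $[-\frac12,\frac12]\times\{0\}$. Suppose that $\phi_i$ and $\phi_i'$ are $1$-Lipschitz on $[1,4]$. They are given by programs whose running time is a fixed polynomial in the input length and the number of bits requested. Each $\phi_i$ is a difference of convex functions.

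The gradient of $F$ is $O(n)$-Lipschitz on $T$. Hence the best vertex of a uniform subdivision into $O(n/\epsilon)$ triangles is $\epsilon$-optimal. The power of $\epsilon$ cannot be improved.

**Theorem 4** *Assume SETH. For no $\delta>0$ can an $\epsilon$-optimal point of these problems be found in time $\epsilon^{-1+\delta}$ times a polynomial in the input length.*

*Proof* Use the construction of Lemma 5 with $k=2$. Replace each $A_j$ by the full periodic set, so that $A_1=A_2=\mathbb Z$. Let $\Pi$ be the largest period. To $X\in T$ associate

$$x=P\big(|X|^2+X_1-2,\ |X|^2-X_1-2\big).$$

The image of $T$ contains $[0,P]^2$. For $c_j=(c',c'')$, put $a_j=\big(\frac{c''-c'}{2(c'+c'')},0\big)$. Then

$$c_j\cdot x=P(c'+c'')\big(d_j(X)^2-2-|a_j|^2\big).$$

Therefore $\omega_{A_j}(c_j\cdot x)/(CP^2\Pi^2)$ is a function $\phi_j$ of $d_j(X)$ alone. For a large constant $C$ it satisfies the Lipschitz conditions. It has an evaluation program of length $N^{O(1)}$.

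If the formula is satisfiable, then $\min_TF=0$. With $\epsilon=1/(25CP^2\Pi^4)$, an $\epsilon$-optimal point then has $\gamma(x)\le1/(5\Pi)$, and rounding $x$ gives a satisfying assignment. Since $1/\epsilon=O(2^{(1+2K/g)N})$, taking $g$ large contradicts SETH. □

## 7 Conclusions

For a finite family of piecewise analytic costs, formula (1) gives an attainable exponent for the single facility problem over a simplex. When the exponent exceeds $1$ and some first or second derivative jumps, it is optimal under SETH. Within this class only three properties reduce the exponent below the dimension: analyticity, convexity in the location, and superharmonicity.

Three questions remain open. The lower bound does not cover breakpoints that appear only in the third or a higher derivative. The hard instances use unequal weights, so equal weights need a separate classification. They also use a feasible simplex of polynomially small diameter, and some costs may be easier when the facility is unconstrained.
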